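# Exact Matching of Stochastic Gradient and Batch Gradient MCMC via Noise-Dependent Subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Zha and Tao proposed to choose the subsampling weights of a stochastic gradient MCMC method so that its transition kernel approximates that of the batch gradient method. We determine when the two kernels can be made *equal*, if the data index may depend on the injected Gaussian noise. Equality is possible at some step size if and only if the gradients satisfy a Diophantine condition. This also classifies the finite step sets that carry a Gaussian-preserving random walk. For generic models with $n$ data in dimension $d$, exact matching is possible at almost every state if and only if $n\ge d+2$. It is possible with one step size on each compact set of states if and only if $n\ge 2d+2$. For high-dimensional Gaussian data with gradient covariance $\Sigma$ and noise amplitude $\sigma$, we find the largest admissible step size $h$, including its leading constant. It solves $\frac12\log\det(\mathrm{Id}+h\Sigma/\sigma^2)=\log n$.

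## 1 Introduction

Suppose that a density proportional to $e^{-V}$ on $\mathbb R^d$ is to be sampled, where $V=\sum_{i=1}^nV_i$ has one term for each of $n\ge2$ data. Stochastic gradient (SG) MCMC methods discretize a Langevin equation and use $n\nabla V_I$, with a random index $I$, in place of $\nabla V$. This changes the transition kernel and causes a sampling error.

Li, Wang, Zha and Tao [1] suggested coupling the index to the Gaussian noise of the dynamics, so that the two sources of randomness compensate each other. They wrote down exponential weights that formally recover the batch gradient kernel. Those weights involve the next state of the chain, so their method, EWSG, uses an approximation. This leaves a basic question:

> Is there any joint law of the index and the noise for which the SG kernel is exactly the batch gradient kernel?

One might expect the answer to depend on the variance of the gradients. In fact it depends first on their arithmetic. Theorem 1 gives a necessary and sufficient Diophantine condition. Theorem 2 turns that condition into two sharp thresholds for the number of data, $d+2$ and $2d+2$. Between the thresholds, matching is possible at almost every state, but each fixed step size works only on a nowhere dense set.

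An arithmetic condition could force very small steps. Theorem 3 shows that this does not happen for large Gaussian data sets. There, matching remains exact until the capacity of an associated Gaussian channel reaches $\log n$, the entropy of a uniform index.

Throughout, $|\cdot|$ is the Euclidean norm and $\|u\|_{\mathbb T}$ is the distance from $u\in\mathbb R$ to $\mathbb Z$. The density of $\mathcal N(0,s^2\mathrm{Id})$ is $\phi_s$, and $\phi=\phi_1$. We write $\tau_au=u(\cdot-a)$ and $\hat u(k)=\int u(x)e^{-2\pi\mathrm ik\cdot x}dx$. Proofs are in the appendices.

## 2 Related Works

**Stochastic Gradient MCMC Methods.** The standard methods subsample uniformly [2, 3]. Non-uniform weights are used in [1, 4], but given the current state they are independent of the injected noise. Other methods change the injected noise to cancel the leading subsampling error [5, 6, 7]. Auxiliary variables [8] and rejection steps [9] give exact or high-accuracy samplers with different updates. We keep the SG update and the law of its noise, and choose only the index.

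**Gaussian Fixed Point Walks.** The closest mathematical work comes from discrepancy theory. Liu, Sah and Sawhney [10] constructed Gaussian-preserving walks on $\mathbb R$ with steps $\{0,\pm1\}$ and $\{\pm1,2\}$. They also observed that parity rules out $\{\pm1\}$. The necessity half of Theorem 1 is a quantitative form of their observation. Chewi, Gerber, Rigollet and Turner [11] allow all unit vectors as steps, and Aden-Ali [12] couples three walks with steps $\{0,\pm v\}$. We know of no earlier classification of finite step sets, nor of a critical variance for random ones.

**Flows and Random Translations.** Flows along Diophantine translations are used in circle squaring [13]. Our flows must also be nonnegative and have two prescribed marginals on a noncompact space. The proof of Theorem 1 uses the derivative identity for box splines [14]. The proof of Theorem 3 adapts two known ideas: the expansion of random Cayley graphs [15], and the semigroup passage from a spectral gap to an isoperimetric inequality [16].

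**Soft Covering.** The threshold in Theorem 3 also occurs in soft covering [17]. There a codeword is chosen independently of the noise, and their sum approximates a *wider* Gaussian. Here the sum must have exactly the law of the noise itself.

## 3 Underdamped Langevin: from transition kernels to Gaussian-preserving steps

The SG Euler–Maruyama step for underdamped Langevin dynamics is
$$
\theta'=\theta+hr,\qquad r'=r-h\big(n\nabla V_I(\theta)+\gamma r\big)+\sigma\sqrt h\,\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}).
$$
Put
$$
b_i=n\nabla V_i(\theta)-\nabla V(\theta),\qquad s=\sigma/\sqrt h,\qquad X=-s\xi .
$$
Then $\sum_ib_i=0$ and $r'=r-h(\nabla V(\theta)+\gamma r)-h(X+b_I)$. The batch gradient step is the same expression without $b_I$. Overdamped Langevin leads to the same comparison with $\sigma^2=2$.

**Definition.** A list $b_1,\dots,b_n\in\mathbb R^d$ is *$s$-exact* if there is a random pair $(X,I)$ such that both $X$ and $X+b_I$ have density $\phi_s$. The *critical step size* $h^\star(\theta)$ is the supremum of those $h$ for which the gradient errors at $\theta$ are $(\sigma/\sqrt h)$-exact. It is $0$ if there is no such $h$.

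Adding an independent Gaussian to $X$ shows that exactness persists when $s$ increases. Taking weak limits of $(X,I)$ shows that it is a closed condition on the list and on $s>0$. Hence the kernels can be matched at $\theta$ exactly when $h\le h^\star(\theta)$. If the gradients are continuous, each set $\{\theta:h^\star(\theta)\ge h\}$ is closed.

A *flow* is a family of integrable functions $f_1,\dots,f_n$, where $f_i(x)$ is the density of mass on the edge $x\to x+b_i$. Its two *marginals* are the outflow $\sum_if_i$ and the inflow $\sum_i\tau_{b_i}f_i$. A list is $s$-exact if and only if some nonnegative flow has both marginals equal to $\phi_s$. The subsampling weights are then $\mathbb P(I=i\mid X=x)=f_i(x)/\phi_s(x)$.

## 4 Main Results

### 4.1 Motivation: The Weights Must Depend on the Noise

Suppose that $I$ is independent of $X$ given the state, as in uniform subsampling and in the implemented EWSG. Characteristic functions show that exactness then forces $b_I=0$ almost surely.

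The formal weights of [1] do depend on the noise. They correspond to the flow $f_i(x)=\phi_s(x+b_i)/n$. Its inflow is $\phi_s$, but its outflow is a mixture of shifted Gaussians. The difficulty is to obtain both marginals at once.

### 4.2 A Diophantine Criterion

Write $a_j=b_{j+1}-b_1$ for $1\le j\le n-1$.

**Theorem 1.** *Suppose that $\sum_ip_ib_i=0$ for a probability vector $p$ with positive entries. The list is $s$-exact for some $s>0$ if and only if there is $C_0>0$ such that*
$$
\|k\cdot b_1\|_{\mathbb T}\le C_0\,e^{C_0|k|^2}\max_j\|k\cdot a_j\|_{\mathbb T}\qquad\text{for all }k\in\mathbb R^d. \tag{1}
$$
*If in addition*
$$
C_0^{-1}|k|\le\max_j|k\cdot a_j|\le C_0|k|\qquad\text{for all }k\in\mathbb R^d, \tag{2}
$$
*then $s$ can be chosen to depend only on $n,d,p$ and $C_0$.*

For gradient errors one takes $p$ uniform. Thus $h^\star(\theta)>0$ is equivalent to (1).

**Remark** (*meaning of the condition*). If all $k\cdot a_j$ are integers, every index multiplies $e^{2\pi\mathrm ik\cdot X}$ by the same phase. The Gaussian characteristic function never vanishes, so that phase must be $1$. Condition (1) is the stable version of this requirement, and the theorem says that there is no other obstruction.

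**Remark** (*arbitrary step sets*). Exactness implies $\mathbb Eb_I=0$. We may therefore discard every vector that has weight zero in all mean-zero convex combinations. The remaining list is either empty or satisfies the hypothesis. Theorem 1 thus covers every finite step set in every dimension.

### 4.3 How Many Data Are Needed

We describe a generic model by a random perturbation, which may be arbitrarily small.

**Theorem 2.** *Let $V_i(\theta)=U_i(\theta)+c_i\cdot\theta+\frac12\theta^{\mathsf T}H_i\theta$, where the $U_i\in C^2(\mathbb R^d)$ are fixed. Suppose that the vectors $c_i$ and the symmetric matrices $H_i$ have a joint density. Then the following hold almost surely.*

1. *If $n\le d+1$, then $h^\star(\theta)=0$ for almost every $\theta$.*
2. *If $d+2\le n\le 2d+1$, then $h^\star(\theta)>0$ for almost every $\theta$. However, $\{\theta:h^\star(\theta)\ge h\}$ is nowhere dense for every $h>0$.*
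3. *If $n\ge2d+2$, then $\inf_{\theta\in K}h^\star(\theta)>0$ for every compact set $K$.*

*The two positivity statements also hold for deterministic $H_i$, provided the $c_i$ have a joint density.*

**Remark** (*whole trajectories*). In case 3, fix $h\le\inf_Kh^\star$. The admissible laws of $(X,I)$ form nonempty compact sets with closed graph over $K$, so they have a Borel selection in $\theta$. The resulting SG chain has the same law as the batch gradient chain up to the first exit from $K$.

### 4.4 The Critical Step Size

**Theorem 3.** *Fix $\theta$, and let the vectors $n\nabla V_i(\theta)$ be i.i.d. Gaussian with covariance $\Sigma$. Define*
$$
J(h)=\tfrac12\log\det\big(\mathrm{Id}+h\Sigma/\sigma^2\big),
$$
*and let $h_n$ solve $J(h_n)=\log n$. Suppose that $d\to\infty$, that $\log n/\log d\to\infty$, and that the eigenvalues of $h_n\Sigma/\sigma^2$ lie in $[d^{-C_1},3]$ for a fixed $C_1$. Then*
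$$
h^\star(\theta)/h_n\to1\quad\text{in probability.}
$$

**Remark** (*interpreting the threshold*). For isotropic $\Sigma$, the eigenvalue assumption amounts to $n\le2^d$. If the eigenvalues tend to zero uniformly, the conclusion becomes
$$
h^\star=(2+o(1))\,\frac{\sigma^2\log n}{\operatorname{Tr}\Sigma}.
$$
So the variance of the subsampling error in one step, summed over all coordinates, can be almost $2\log n$ times the injected variance in one coordinate and still be absorbed completely.

**Remark** (*where matching fails*). The upper bound uses only the inflow at the origin, which requires $\sum_ie^{-|b_i|^2/(2s^2)}\ge1$. The content of the theorem is that this one constraint determines the threshold.

### 4.5 Practical Scope

These are existence theorems. Like the optimal sparse weights in [1, Theorem 1], our weights use all $n$ gradients, and we claim no computational saving. The impossibility statements apply to every rule for choosing the index, whatever its cost. Exactness refers to the batch gradient chain, whose discretization error remains.

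## 5 Examples

**One-dimensional steps.** Take integer steps of both signs, and let $g$ be the greatest common divisor of their differences. If $g$ divides $b_1$, then $b_1$ is an integer combination of the $a_j$, and (1) holds. Otherwise (1) fails at $k=1/g$. This explains the three step sets in [10]. Likewise $\{-1,\sqrt2\}$ fails, while $\{-1,1,\sqrt2\}$ works because quadratic irrationals are badly approximable.

**Gaussian targets.** Let $V_i(\theta)=\frac12|\theta-c_i|^2$ with independent standard Gaussian $c_i$. Then $b_i=n(\bar c-c_i)$ does not depend on $\theta$. For $n=50$ and $d=2$, the example in [1, Section 5.1], Theorem 2 shows that almost surely the batch gradient chain can be reproduced for all time at every sufficiently small step size. In the regime of Theorem 3,
$$
h^\star=(1+o(1))\,\sigma^2\,(n^{2/d}-1)/n^2 .
$$

## Appendix A: A Difference Equation

The following lemma is used for Theorems 1 and 3.

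**Lemma 4.** *Let $a_1,\dots,a_m\in\mathbb R^d$, where $m\ge d$ and $A=[a_1,\dots,a_d]$ is invertible. Let $u$ be a real Schwartz function such that*
$$
|u(x)|\le Se^{-c|x|^2},\qquad \sum_{k\in A^{-\mathsf T}\mathbb Z^d}\frac{|\hat u(k)|}{\max_j\|k\cdot a_j\|_{\mathbb T}}\le S,
$$
*with the convention $0/0=0$. Let $L\ge2$ be an upper bound for $m$, $c$, $1/c$, $\|A^{-1}\|$ and all $|a_j|$. Then there are real Borel functions $w_j$ with*
$$
u=\sum_{j=1}^m(\tau_{a_j}-1)w_j,\qquad |w_j(x)|\le Se^{L^C}e^{-c|x|^2/8},
$$
*where $C$ is an absolute constant.*

**Proof.** Let $\Gamma=A\mathbb Z^d$ and $\Omega=A[0,1)^d$. The cell $\Omega$ has diameter at most $L^2$ and volume at least $L^{-d}$. By Poisson summation, the $\Gamma$-periodization of $u$ is
$$
|\Omega|^{-1}\sum_{k\in A^{-\mathsf T}\mathbb Z^d}\hat u(k)e^{2\pi\mathrm ik\cdot x}.
$$
Assign each nonzero term to an index $j$ maximizing $\|k\cdot a_j\|_{\mathbb T}$. Divide it by $e^{-2\pi\mathrm ik\cdot a_j}-1$, whose modulus is at least $4\|k\cdot a_j\|_{\mathbb T}$. After taking real parts, this writes the periodization as $\sum_j(\tau_{a_j}-1)\psi_j$, with $\psi_j$ periodic and $|\psi_j|\le SL^d$. Therefore
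$$
u'=u-\sum_j(\tau_{a_j}-1)(\psi_j1_\Omega)
$$
has periodization zero.

For $z\in\Gamma$, put $u_z=u'1_{z+\Omega}$. Then $|u_z|\le Se^{L^C}e^{-c|z|^2/2}$ and $\sum_z\tau_{-z}u_z=0$. Hence $u'=\sum_z(u_z-\tau_{-z}u_z)$.

Join $0$ to $z$ by a self-avoiding lattice path with steps $\pm a_1,\dots,\pm a_d$ that stays within $L^2$ of the segment $[0,z]$. Such a path is obtained by rounding the lattice coordinates along the segment. Telescope $u_z-\tau_{-z}u_z$ along it. Each step contributes $\pm(\tau_{a_j}-1)$ applied to a translate of $u_z$ supported on a cell of the path.

A point $x$ lies in the supports of at most two of these translates for each $z$, and only if $|z|\ge|x|-2L^2$. Finally,
$$
\sum_{|z|\ge|x|-2L^2}e^{-c|z|^2/2}\le e^{-c(|x|-2L^2)_+^2/4}\sum_{z\in\Gamma}e^{-c|z|^2/4}\le e^{L^C}e^{-c|x|^2/8}.
$$
Collecting the terms for each $j$, together with $\psi_j1_\Omega$, proves the lemma. ∎

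## Appendix B: Proof of Theorem 1

**Necessity.** If $X$ and $X+b_I$ both have density $\phi_s$, then
$$
(1-e^{2\pi\mathrm ik\cdot b_1})\,e^{-2\pi^2s^2|k|^2}=\mathbb E\big[e^{2\pi\mathrm ik\cdot X}(e^{2\pi\mathrm ik\cdot b_I}-e^{2\pi\mathrm ik\cdot b_1})\big].
$$
Taking absolute values gives (1).

**Sufficiency.** The zero list is trivial. Otherwise we work in the span of the $b_i$, since the orthogonal Gaussian component is unaffected. As $b_1=\sum_ip_i(b_1-b_i)$, the $a_j$ span the same space. We may therefore assume (2).

Below, constants depend only on $n,d,p,C_0$, and $s\ge1$ is large. By (2) and $\sum_ip_ib_i=0$, there is a constant $\omega>0$ with
$$
\min_ix\cdot b_i\le-\omega|x|,\qquad \max_ix\cdot b_i\ge\omega|x|. \tag{3}
$$

*Step 1: a positive flow with equal, nearly Gaussian marginals.* Let $\nu_i$ be the law of $\sum_{j\ne i}t_jb_j$, where the $t_j$ are independent and uniform on $[0,1]$. With $\beta(z)=z/(e^z-1)$ and $\beta(0)=1$, its Laplace transform is
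$$
M_i(\kappa)=\int e^{\kappa\cdot y}\nu_i(dy)=\frac{\beta(\kappa\cdot b_i)}{\prod_j\beta(\kappa\cdot b_j)}.
$$
Since $\sum_ip_ib_i=0$, we have $\sum_ip_i(e^{\kappa\cdot b_i}-1)M_i(\kappa)=0$. Equivalently, $\sum_ip_i\tau_{b_i}\nu_i=\sum_ip_i\nu_i$. Define
$$
M=\sum_ip_iM_i,\qquad G(x)=\frac{\phi_s(x)}{M(x/s^2)},\qquad f_i=p_i\,\nu_i*G .
$$
The inflow of $f$ equals its outflow.

The function $\log M$ is Lipschitz, because $M$ is the Laplace transform of a probability measure with bounded support. Write $\kappa=x/s^2$. For bounded $y$, we get $G(x-y)=G(x)e^{\kappa\cdot y}(1+O(s^{-2}))$ uniformly in $x$. Thus
$$
f_i(x)=\phi_s(x)\,\frac{p_i\beta(\kappa\cdot b_i)}{\sum_jp_j\beta(\kappa\cdot b_j)}\,(1+O(s^{-2})).
$$
The common marginal is therefore $\phi_s-\zeta$, where $|\zeta|\le Cs^{-2}\phi_s$. Moreover, $\beta(z)$ is comparable to $(1+|z|)\min(1,e^{-z})$. This gives
$$
f_i(x)\ge c\,\frac{1+|\kappa\cdot b_i|}{1+|\kappa|}\min\{\phi_s(x),\phi_s(x+b_i)\},\qquad f_i(x)\ge c\,\phi_s(x)e^{-C_2|\kappa|}. \tag{4}
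$$

*Step 2: moving the error out of the tails.* For $|x|>Ks^2$, choose the first indices $i=i(x)$ and $j=j(x)$ that attain the minimum and the maximum in (3). Put $x'=x+b_i-b_j$. Fix the constant $K$ so large that $\phi_s$ is at least $2n^2\phi_s(x)$ at each of the points $x+b_i$, $x-b_j$ and $x'$.

Let $\mathcal Pu$ be the density of the image of $u(x)1_{\{|x|>Ks^2\}}dx$ under $x\mapsto x'$. This map is a translation on each of at most $n^2$ pieces. Hence $\|\mathcal Pu/\phi_s\|_\infty\le\frac12\|u/\phi_s\|_\infty$. The function $u=\sum_{m\ge0}\mathcal P^m\zeta$ then satisfies $u=\zeta+\mathcal Pu$ and $|u|\le Cs^{-2}\phi_s$.

For each $|x|>Ks^2$, add the signed mass $u(x)dx$ to both edges of the first path below, and subtract it from both edges of the second:
$$
x-b_j\to x\to x+b_i,\qquad x-b_j\to x'\to x+b_i .
$$
Both marginals change by $u1_{\{|x|>Ks^2\}}-\mathcal Pu$. The new flow $\tilde f$ therefore has common marginal
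$$
\phi_s-\tilde\zeta,\qquad \tilde\zeta=u1_{\{|x|\le Ks^2\}} .
$$

A given edge receives at most $4n^2$ corrections. Each is at most $Cs^{-2}$ times the smaller value of $\phi_s$ at the ends of that edge. A corrected edge $y\to y+b_l$ has $|y-x|\le C$ and $|x\cdot b_l|\ge\omega|x|$, so the fraction in (4) is bounded below on it. Consequently $\tilde f_l\ge f_l/2$ for all $l$ when $s$ is large.

*Step 3: removing the error.* Fix $t>0$ with $2\pi^2t^2=C_0+1$. By (2) and the Cauchy–Binet formula, some $d$ of the $a_j$ form a basis with bounded inverse. By (1), Lemma 4 applies to $\phi_t-\tau_{b_1}\phi_t$. With the resulting $w_j$, set
$$
v_{j+1}=\tau_{-b_1}w_j,\qquad v_1=\phi_t-\sum_{i\ge2}v_i .
$$
This signed flow has both marginals equal to $\phi_t$, and $|v_i(z)|\le Ce^{-c|z|^2}$. It follows that
$$
F_i=\tilde f_i*\phi_t+\tilde\zeta*v_i
$$
has both marginals equal to $\phi_s*\phi_t$.

It remains to check positivity. Jensen's inequality and (4) give
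$$
(\tilde f_i*\phi_t)(x)\ge c\,\phi_s(x)e^{-C_2|x|/s^2}.
$$
If $|y|\le Ks^2$ and $z=x-y$, then $\phi_s(y)\le\phi_s(x)e^{K|z|+|z|^2/(2s^2)}$ and $|x|/s^2\le K+|z|$. Hence
$$
|(\tilde\zeta*v_i)(x)|\le Cs^{-2}\phi_s(x)e^{-C_2|x|/s^2}\int e^{C_2(K+|z|)+K|z|+|z|^2/(2s^2)-c|z|^2}dz .
$$
The integral is bounded for large $s$. So $F_i\ge0$ once $s$ exceeds a constant, and the list is $\sqrt{s^2+t^2}$-exact. ∎

## Appendix C: Proof of Theorem 2

Here $a_j(\theta)=n(\nabla V_{j+1}(\theta)-\nabla V_1(\theta))$ and $b_1=-\frac1n\sum_ja_j$.

**Obstructions.** Put $\Phi(k,\theta)=(k\cdot a_j(\theta))_{j\le n-1}$. If $\Phi(k,\theta)$ is an integer vector whose coordinate sum is not divisible by $n$, then (1) fails and $h^\star(\theta)=0$.

Let $n\le d+1$ and fix $\theta$. The $a_j(\theta)$ are almost surely linearly independent, so $\Phi(\cdot,\theta)$ is onto. Fubini's theorem gives case 1.

Let $n\le2d+1$, and fix $\theta_0$ and $k_0\ne0$. The rows of the derivative of $\Phi$ at $(k_0,\theta_0)$ are
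$$
\big(a_j(\theta_0),\ n(\nabla^2V_{j+1}-\nabla^2V_1)(\theta_0)k_0\big)\in\mathbb R^{2d}.
$$
They have a joint density and there are at most $2d$ of them. So $\Phi$ is almost surely a submersion at that point. For every neighborhood $O$ of $\theta_0$, the set $\Phi(\mathbb R^d\times O)$ then has nonempty interior.

This set is also invariant under scaling. It therefore contains arbitrarily large balls, and hence an integer vector whose sum is not divisible by $n$. Letting $\theta_0$ range over a countable dense set shows that the zeros of $h^\star$ are almost surely dense. The closed sets $\{h^\star\ge h\}$ are thus nowhere dense.

**Positivity.** Let $K$ be either a point, with $q=0$, or a closed ball, with $q=d$. Assume $n\ge d+q+2$. We show that $\inf_Kh^\star>0$ outside a Lebesgue null set of parameters. By Fubini's theorem, we may fix the $H_i$ and take the $c_i$ independent and uniform on an arbitrary cube.

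For $|k|\ge1$, the variable $nk\cdot c_i$ modulo $1$ has a density bounded uniformly in $k$. Conditioning on $c_1$ gives, for fixed $k$ and $\theta$,
$$
\mathbb P\big(\max_j\|k\cdot a_j(\theta)\|_{\mathbb T}\le\varepsilon\big)\le(C\varepsilon)^{n-1}.
$$
On $\{1\le|k|\le M\}\times K$, the map $\Phi$ is $CM$-Lipschitz. For $\varepsilon<1$, this set has an $(\varepsilon/M)$-net with at most $C(M^2/\varepsilon)^{d+q}$ points. The probability that the maximum is at most $\varepsilon$ somewhere on the set is therefore at most
$$
CM^{2(d+q)}\varepsilon^{n-1-d-q}\le CM^{4d}\varepsilon .
$$
Take $\varepsilon=\varepsilon_0M^{-4d-2}$, sum over integers $M\ge2$, and let $\varepsilon_0\downarrow0$. Almost surely there is $c>0$ with
$$
\max_j\|k\cdot a_j(\theta)\|_{\mathbb T}\ge c|k|^{-4d-2}\qquad(|k|\ge1,\ \theta\in K).
$$
For $0<|k|<1$, apply this to $mk$ with $m=\lceil1/|k|\rceil$, and use $\|mu\|_{\mathbb T}\le m\|u\|_{\mathbb T}$. We obtain $\max_j\|k\cdot a_j(\theta)\|_{\mathbb T}\ge c'|k|$.

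Thus (1) and (2) hold with one constant on all of $K$, and Theorem 1 gives $\inf_Kh^\star>0$. The case $q=0$ and Fubini's theorem complete case 2. The case $q=d$, applied to balls of integer radius, gives case 3. ∎

## Appendix D: Proof of Theorem 3

For $0<\lambda\le6$, the ratio $\lambda/((1+\lambda)\log(1+\lambda))$ lies in $[1/7,1]$. Consequently
$$
\frac17\le\frac{d\log J}{d\log h}\le1\qquad(h\le2h_n). \tag{5}
$$
Fix $\varepsilon\in(0,1/2)$.

### D.1 The upper bound

An exact flow has $f_i\le\phi_s$, so $\phi_s\le\sum_i\tau_{b_i}\phi_s$ almost everywhere. By continuity this holds at the origin, where it reads $\sum_ie^{-h|b_i|^2/(2\sigma^2)}\ge1$. Each $b_i$ has law $\mathcal N(0,(1-1/n)\Sigma)$, so this sum has expectation $ne^{-J((1-1/n)h)}$. By (5), the expectation tends to zero at $h=(1+\varepsilon)h_n$. Markov's inequality gives the upper bound.

### D.2 Setup for the lower bound

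Let $h=(1-\varepsilon)h_n$ and $J=J(h)$, and multiply all steps by $\sqrt h/\sigma$. Fix $t\in(0,1/8]$. We show that the rescaled list is $\sqrt{1+t^2}$-exact with probability tending to one (w.h.p.). This gives $h^\star\ge h/(1+t^2)$, which suffices because $\varepsilon$ and $t$ are arbitrary.

We use two published results.

* **Strassen's theorem** [18, Theorem 11]. Probability measures $\mu,\nu$ on $\mathbb R^d$ have a coupling supported on a closed relation if and only if, for every open $O$, the points related to some point of $O$ have $\mu$-measure at least $\nu(O)$. Hence a list is $s$-exact if $\int g_0\phi_s\ge\int f_0\phi_s$ for all bounded Borel functions satisfying $g_0(x)\ge f_0(x+b_i)$ for all $x$ and $i$.
* **Matrix Bernstein inequality** [19, Theorem 1.6]. Let $Z_i$ be independent centered $m\times m$ matrices with $\|Z_i\|\le L$. Suppose that $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$ have norm at most $S$. Then $\mathbb P(\|\sum Z_i\|\ge u)\le2m\exp\big(-\frac{u^2/2}{S+Lu/3}\big)$.

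By (5), $\frac12\log n\le J\le(1-\varepsilon)^{1/7}\log n$. We can therefore fix $\delta\in(0,1/20)$ such that, for large $d$,
$$
N=\lceil e^{(1+2\delta)J}\rceil\le n/d .
$$
We use only the first $N$ steps. After an orthogonal change of variables, their law differs from that of i.i.d. $\mathcal N(0,h\Sigma/\sigma^2)$ vectors only in $d$ coordinates, whose variances are multiplied by $1-N/n$. By Pinsker's inequality, the total variation distance is $O(\sqrt d\,N/n)=o(1)$.

So we may take $b_1,\dots,b_N$ i.i.d. with the density $q$ of $\mathcal N(0,\operatorname{diag}(\lambda_j))$, where $\frac12d^{-C_1}\le\lambda_j\le3$. Since $n\le2^d$, we have $J\le d$, and w.h.p. all $|b_i|\le d$.

Below, $\mathrm{poly}$ denotes a quantity at most $d^C$, and $\eta$ a quantity at most $e^{-cJ}$, for large $d$. The positive constants depend only on $\varepsilon,\delta,t,C_1$ and may change from line to line. Since $J/\log d\to\infty$, we always have $\eta\cdot\mathrm{poly}\to0$.

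We will construct a flow with marginal error $\eta$, prove an isoperimetric inequality for it with polynomial constant, and use that inequality to absorb the error.

### D.3 An approximate flow

Put $\rho_j=(1+\lambda_j)^{-1/2}$, $v_j=1-\rho_j^2$ and $v=\sum_jv_j$. We have $v_j\le3/4$ and $J=-\frac12\sum_j\log(1-v_j)$. Hence $v\le2J$ and $\frac32v\ge1.6J$.

Let $P(x,\cdot)$ be the density of the vector $Y_j=\rho_jx_j+\sqrt{v_j}Z_j$, where $Z$ is standard Gaussian. Direct calculation gives
$$
\frac{P(x,y)}{q(y-x)}=e^{J+\ell(x,y)},\qquad \ell(x,y)=\sum_j\frac{\rho_j}{1+\rho_j}x_jy_j-\frac{|y|^2}2. \tag{6}
$$
Note that $\ell(x,y)-\ell(y,x)=\log(\phi(y)/\phi(x))$. Define
$$
Q(x)=\sum_j\frac{\rho_j^2(1-\rho_j)}{2(1+\rho_j)}x_j^2,\qquad \mathcal E=\{Q\le v/2\}.
$$
Fix $R=\mathrm{poly}$ such that the ball $\{|x|\le R\}$ contains the $d$-neighborhood of $\mathcal E$. Substituting $Y$ into $\ell$ gives two facts.

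* $\ell(Y,x)$ is Gaussian with variance $2Q(x)$ and mean $-\sum_j\frac{(1-\rho_j)(1+2\rho_j)}{2(1+\rho_j)}x_j^2\le-3Q(x)$. In particular, $\mathbb Ee^{\ell(Y,x)}\le1$.
* $\ell(x,Y)=Q(x)+\alpha\cdot Z-\frac12\sum_jv_jZ_j^2$, where $|\alpha|^2\le2Q(x)$. For $x\in\mathcal E$ and $u\ge0$, this gives $\log\mathbb Ee^{u\ell(x,Y)}\le u^2(Q(x)+v/4)\le\frac32u^2J$.

Chernoff's bound now yields
$$
\mathbb P\big(\max\{\ell(x,Y),\ell(Y,x)\}>\delta J\big)\le\eta\qquad(x\in\mathcal E). \tag{7}
$$

*The main flow.* Define the symmetric functions
$$
W_0(x,y)=\frac{e^J}N\min\big\{\phi(x)e^{\ell(x,y)},\,e^{\delta J}\phi(x),\,e^{\delta J}\phi(y)\big\},\qquad W=W_0\,1_{\{x\in\mathcal E\text{ or }y\in\mathcal E\}}.
$$
The main flow is $W(x,x+b_i)$. Both ends of its edges lie in the ball of radius $R$.

For fixed $x$ and either sign, $\sum_iW_0(x,x\pm b_i)/\phi(x)$ is a sum of independent terms in $[0,e^{-\delta J}]$. By (6), its mean is
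$$
\mathbb E\min\big\{1,\,e^{\delta J-\ell(x,Y)},\,e^{\delta J-\ell(Y,x)}\big\}.
$$
This is at most $1$, and by (7) it is at least $1-\eta$ on $\mathcal E$. Bernstein's inequality bounds the probability of a deviation $e^{-\delta J/4}$ by $2\exp(-ce^{\delta J/2})$.

The logarithm of the sum is $\mathrm{poly}$-Lipschitz on the ball. The ball and $\mathcal E$ have $e^{-J}$-nets of size $e^{\mathrm{poly}}$. By a union bound, w.h.p. both marginals of the main flow are at most $(1+\eta)\phi$ everywhere, and at least $(1-\eta)\phi$ on $\mathcal E$.

*The tail flow.* On $\partial\mathcal E$, the variable $\ell(x,Y)$ has mean zero, and $\ell(Y,x)$ has mean at most $-1.6J$. Both have variance $O(J)$. So with probability at least $1/2$, we have both $\phi(Y)\ge e^{1.5J}\phi(x)$ and $\ell(x,Y)\le\delta J$. By (6),
$$
\mathbb P\big(\phi(x\pm b_i)\ge e^{1.5J}\phi(x)\big)\ge\tfrac12e^{-(1+\delta)J}
$$
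for either sign. The probability that no index has this property is at most $\exp(-e^{\delta J}/2)$.

Take a union bound over an $e^{-J}$-net of $\partial\mathcal E$. When $\phi(x+b)/\phi(x)$ exceeds $1$, it increases as $x$ is scaled outward. Hence w.h.p. every $x\notin\mathcal E$ has indices $i(x),j(x)$, which we take to be the first such, with
$$
\min\{\phi(x+b_{i(x)}),\,\phi(x-b_{j(x)})\}\ge e^{1.4J}\phi(x). \tag{8}
$$
At each $x\notin\mathcal E$, if the main outflow is below $\phi(x)$, put the missing mass on $x\to x+b_{i(x)}$. If the main inflow is below $\phi(x)$, put the missing mass on $x-b_{j(x)}\to x$. By (8), each of these two additions changes the opposite marginal by at most $Ne^{-1.4J}\phi\le\eta\phi$.

*The reserve flow.* For $i\le d+2$, also add $e^{-J}\min\{\phi(x),\phi(x+b_i)\}$.

Let $F$ be the sum of these flows. It is nonnegative, and both of its marginals lie between $(1-\eta)\phi$ and $(1+\eta)\phi$. The reserve flow and Jensen's inequality give
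$$
(F_i*\phi_t)(x)\ge e^{-\mathrm{poly}}e^{-|x|^2}\qquad(i\le d+2). \tag{9}
$$

### D.4 Expansion

Inner products and norms are now those of $L^2(\phi)$. Define the operator $T$ by
$$
\langle u,Tw\rangle=\sum_i\int F_i(x)u(x)w(x+b_i)\,dx .
$$
Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D=\lceil\exp(e^{\delta J/4})\rceil$, and write $u^\perp=u-\Pi u$. We claim that w.h.p., for all $u,w\ge0$,
$$
\langle u,Tw\rangle\le\langle u,Pw\rangle+\eta\|u\|\|w\|+3\big(\|u^\perp\|\|w\|+\|u\|\|w^\perp\|\big). \tag{10}
$$

By Cauchy–Schwarz, a nonnegative flow with marginals at most $c'\phi$ and $c''\phi$ gives an operator of norm at most $\sqrt{c'c''}$. So the two tail additions and the reserve flow contribute norm at most $\eta$. The main flow gives an operator $T^0=\sum_iT_i$ of norm at most $2$, where
$$
T_iw(x)=W(x,x+b_i)\,w(x+b_i)/\phi(x).
$$
The $T_i$ are independent. The operator $T_iT_i^*$ is multiplication by
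$$
\frac{W(x,x+b_i)^2}{\phi(x)\phi(x+b_i)}\le e^{-\delta J}\,\frac{W(x,x+b_i)}{\phi(x)}.
$$
Thus $\|T_i\|\le e^{-\delta J}$ and $\|\sum_i\mathbb ET_iT_i^*\|\le e^{-\delta J}$. By symmetry, the same bound holds for $\sum_i\mathbb ET_i^*T_i$.

The rank of $\Pi$ is at most $(D+1)^d$. The matrix Bernstein inequality gives
$$
\mathbb P\big(\|\Pi(T^0-\mathbb ET^0)\Pi\|\ge e^{-\delta J/4}\big)\le2(D+1)^d\exp(-ce^{\delta J/2})\to0 .
$$
Finally, $0\le Nq(y-x)W(x,y)\le\phi(x)P(x,y)$. So the kernel of $\mathbb ET^0$ is dominated by $P$, and $\|T^0-\mathbb ET^0\|\le3$. Splitting $u$ and $w$ with $\Pi$ proves (10).

### D.5 Small divisors

We show that w.h.p., for each coordinate $l$, there are functions $w_j$ with
$$
\partial_l\phi_t=\sum_{j=1}^{d+1}(\tau_{a_j}-1)w_j,\qquad|w_j(x)|\le e^{\mathrm{poly}}e^{-2|x|^2}. \tag{11}
$$

Let $A=[a_1,\dots,a_d]$. The $j$th row of $A^{-1}$ has norm equal to the reciprocal of the distance from $a_j$ to the span of the other columns. Given the other steps, the signed distance is Gaussian with standard deviation at least $1/\mathrm{poly}$. Hence $\|A^{-1}\|\le\mathrm{poly}$ w.h.p. Also $\|A\|\le\mathrm{poly}$ w.h.p.

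Condition on such $b_1,\dots,b_{d+1}$. For $k=A^{-\mathsf T}m$ with $m\in\mathbb Z^d\setminus\{0\}$, the Gaussian variable $k\cdot a_{d+1}$ has standard deviation at least $1/\mathrm{poly}$. So $\mathbb P(\|k\cdot a_{d+1}\|_{\mathbb T}\le u)\le\mathrm{poly}\cdot u$. Since $\sum_{i\in\mathbb Z}(1+i^2)^{-1}<4$, a union bound gives w.h.p.
$$
\|k\cdot a_{d+1}\|_{\mathbb T}\ge8^{-d}\prod_j(1+m_j^2)^{-1}\qquad\text{for all }m\ne0 .
$$
The Fourier transform of $\partial_l\phi_t$ has modulus at most $2\pi|k|e^{-2\pi^2t^2|k|^2}$, and $|m|/\mathrm{poly}\le|k|\le\mathrm{poly}\,|m|$. The series in Lemma 4 is therefore at most $e^{\mathrm{poly}}$. Also $|\partial_l\phi_t(x)|\le e^{\mathrm{poly}}e^{-16|x|^2}$. Lemma 4 gives (11).

### D.6 Exactness

Fix steps for which all of the preceding conclusions hold. Let $f_0,g_0$ be bounded Borel functions with $\Delta_i(x)=g_0(x)-f_0(x+b_i)\ge0$. Put $f=f_0*\phi_t$ and $g=g_0*\phi_t$, and let $X$ be standard Gaussian. By Strassen's theorem, it suffices to prove $\mathbb Eg(X)\ge\mathbb Ef(X)$.

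Let $z_0$ be a median of the equal mixture of the laws of $f(X)$ and $g(X)$. Define
$$
\mathcal M=\mathbb E|g(X)-z_0|+\mathbb E|f(X)-z_0|,
$$
$$
\mathcal D=\sum_i\int F_i(x)\big(g(x)-f(x+b_i)\big)dx=\sum_i\int(F_i*\phi_t)\,\Delta_i .
$$
All integrands in $\mathcal D$ are nonnegative. Subtracting $z_0$ from $f$ and $g$, and using the marginal bounds for $F$, gives
$$
\mathbb Eg(X)-\mathbb Ef(X)\ge\mathcal D-\eta\mathcal M. \tag{12}
$$
We will prove $\mathcal M\le\mathrm{poly}\cdot\mathcal D$.

*Level sets.* For $z>z_0$, let $u=1_{\{g>z\}}$ and $w=1_{\{f>z\}}$. For $z<z_0$, use $\{g<z\}$ and $\{f<z\}$ instead. The Gaussian means $\alpha,\beta$ of $u,w$ satisfy $\alpha+\beta\le1$.

The operator $P$ is diagonal in the Hermite basis, with spectral gap $\kappa=1-\max_j\rho_j\ge1/\mathrm{poly}$. Therefore
$$
2\langle u,Pw\rangle\le2\alpha\beta+(1-\kappa)(\alpha-\alpha^2+\beta-\beta^2)\le(1-\kappa/2)(\alpha+\beta).
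$$
Combining this with (10) and Young's inequality, we obtain for large $d$
$$
\begin{aligned}
\sum_i\int F_i(x)|u(x)-w(x+b_i)|\,dx&\ge(1-\eta)(\alpha+\beta)-2\langle u,Tw\rangle\\
&\ge\frac\kappa4(\alpha+\beta)-\frac C\kappa\big(\|u^\perp\|^2+\|w^\perp\|^2\big).
\end{aligned}
$$
Let $X'=\varrho X+\sqrt{1-\varrho^2}Z$, where $\varrho=1-1/D$ and $Z$ is an independent standard Gaussian. The Hermite expansion gives $\mathbb E(u(X)-u(X'))^2\ge2(1-e^{-1})\|u^\perp\|^2$, and likewise for $w$. Integrating over $z$ yields
$$
\mathcal M\le\mathrm{poly}\cdot\big(\mathcal D+\mathbb E|g(X)-g(X')|+\mathbb E|f(X)-f(X')|\big). \tag{13}
$$

*The central region.* By (11),
$$
\partial_lg(y)=\sum_j\int w_j(y-x)\big(g_0(x-a_j)-g_0(x)\big)dx,
$$
and the same formula holds for $f$. The definition of $\Delta_i$ gives
$$
\begin{aligned}
|g_0(x-a_j)-g_0(x)|&\le\Delta_{j+1}(x-a_j)+\Delta_1(x),\\
|f_0(x-a_j)-f_0(x)|&\le\Delta_{j+1}(x-b_{j+1})+\Delta_1(x-b_{j+1}).
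\end{aligned}
$$
For $|y|\le2R$, all shifts in these formulas have size at most $\mathrm{poly}$. Using $e^{-2|x-a|^2}\le e^{2|a|^2}e^{-|x|^2}$ and (9), we find
$$
\sup_{|y|\le2R}\big(|\nabla f(y)|+|\nabla g(y)|\big)\le e^{\mathrm{poly}}\,\mathcal D .
$$
Now $\mathbb E|X-X'|\le\sqrt{2d/D}$, and $\log D$ grows faster than every power of $d$. So the event $\{|X|\le2R,\ |X'|\le2R\}$ contributes at most $\mathcal D$ to the expectations in (13).

*The tails.* Given $X=x$ with $|x|\le R$, the probability that $|X'|>2R$ is at most $2d/(DR^2)\le\eta$. The pair $(X,X')$ is exchangeable. Hence the remaining contribution to $\mathbb E|g(X)-g(X')|$ is at most
$$
2\int_{|x|>R}|g-z_0|\,\phi+2\eta\mathcal M .
$$
For $|x|>R$, the main flow vanishes, so $F_{i(x)}(x)\ge\phi(x)$. By (8),
$$
\int_{|x|>R}|g-z_0|\,\phi\le\mathcal D+\int_{|x|>R}|f(x+b_{i(x)})-z_0|\,\phi(x)\,dx\le\mathcal D+Ne^{-1.4J}\mathcal M .
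$$
The same estimates hold for $f$, using the edges $x-b_{j(x)}\to x$.

Inequality (13) now gives $\mathcal M\le\mathrm{poly}\cdot(\mathcal D+\eta\mathcal M)$. Since $\eta\cdot\mathrm{poly}\to0$, we conclude that $\mathcal M\le\mathrm{poly}\cdot\mathcal D$. The right side of (12) is then nonnegative for large $d$, uniformly in $f_0$ and $g_0$. The list is therefore $\sqrt{1+t^2}$-exact. ∎
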